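# Reading a Team from Its Output: How Many Evaluations Reveal Expertise in Teamwork Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluator usually sees what a team delivers, but not what each member contributed. We ask whether the members' expertise can be recovered from the output of a fixed team by changing only how it is graded. We work in the teamwork games of López de Aberasturi Gómez, Sierra and Sabater-Mir, with equal weights, a known task parameter $\rho$, known Cobb–Douglas-type preferences and exactly observed equilibrium outcomes. In additive and disjunctive tasks, weak members can be invisible. In every conjunctive task, $n$ well-chosen evaluations determine the size and the unordered expertise levels of any team with at most $n$ members, and no list of $n-1$ evaluations does. Our main theorem says when the choice of evaluations is immaterial. For $n\ge3$, any $n$ evaluations with distinct positive outcomes always determine the team if and only if $|\rho|\le 1/(n-1)$, or $1/|\rho|$ is an integer greater than one, or $\rho=-1$ and $n$ is even. The proof determines exactly which minors of a kernel built from the generalised binomial series never vanish.

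## 1. Introduction

Group work hides individuals. A teacher receives one report from four students, and a manager receives one product from a whole unit. The usual way to learn about the members is to reshuffle the teams, but many teams cannot be reshuffled.

The evaluator can still change how demanding the assessment is. López de Aberasturi Gómez, Sierra and Sabater-Mir [1] made this choice part of their model of teamwork. Self-interested players divide their time between leisure and a common task, and an evaluation function grades the result. Given the players' expertise, the model predicts the team's output under soft, medium and hard evaluations.

In this paper we ask the inverse question: *do a team's outputs under a few evaluations reveal its composition?* If everybody always worked full time, each evaluation would return the same number. Strategic players withhold effort, however, and how much they withhold depends on both their expertise and the evaluation. Social loafing therefore carries information.

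### 1.1. Our contribution

We assume equal weights, a known task type, known preferences and exact observation of pure equilibrium outcomes.

- We show that additive and disjunctive tasks can hide a member from any finite list of evaluations (Proposition 5.1).
- For every conjunctive task, we show that the shortest list of evaluations distinguishing all teams of at most $n$ members has length exactly $n$ (Theorem 5.1).
- We classify the conjunctive tasks for which *any* $n$ evaluations with distinct positive outcomes suffice (Theorem 5.2). The answer is arithmetic. For four members, $\rho=1/3$ and $\rho=1/2$ have this property, and no value between them does. The task $\rho=-1$ has it for four members, but not for three or five.
- For the same tasks, we prove a rule of signs that bounds how often two teams can tie as the evaluation varies (Theorem 5.3).

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 formulates the evaluator's problem, Section 5 presents the results and Section 6 concludes. The longer proofs are in the appendices.

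## 2. Preliminaries

### 2.1. Teamwork as a public good

Steiner [2] classified tasks by how individual contributions combine. Cornes and Hartley [3] analysed the corresponding public good games with constant elasticity of substitution (CES), using share functions. Expertise and evaluation functions were added in [1]. These works go from a team to its equilibria. Our Lemma 4.1 rewrites their first-order conditions, and its uniqueness claim uses a potential in the sense of Monderer and Shapley [4].

### 2.2. Inferring individual ability from group output

Ahmadpoor and Jones [5], Bonhomme [6], and Weidmann and Deming [7] recover individual contributions by following people across different teams. Bonhomme points out that, in his additive model, two workers who always work together are not separately identified. In ad hoc teamwork, capabilities have been estimated from a partner's observed behaviour [8]. Here membership never changes and individual behaviour is never seen.

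For analytic models with $n$ parameters, Sontag [9] showed that $2n+1$ generic experiments distinguish all parameter values that can be distinguished at all. That result does not say which values these are, or whether a given list of experiments works. We obtain the optimal number $n$ and determine when no genericity is needed.

### 2.3. Total positivity

Our proofs belong to the theory of total positivity [10], where conditions of the form "an integer, or large enough" are a known phenomenon [11]. The closest result is Simon's solution [12] of a problem of Karlin: the positive stable kernel of index $\nu$ is totally positive of order $n$ exactly when $1/\nu$ is an integer or $\nu\le1/n$.

For $0<\rho<1$ our kernel is a smoothing of the stable one, and its threshold is one order better. For $\rho<0$ it is log-convex, so it is not a Pólya frequency function. We do not use Simon's theorem, but we follow [10, 12] in working with Wronskians and reading obstructions from tail expansions. To reach the sharp order, we combine Descartes' rule with the classical Toda evolution of orthogonal polynomials [13].

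We use two classical facts. Write $D=d/dt$ and $H_m[f]=\det[D^{i+j}f]_{0\le i,j<m}$, with $H_0=1$.

**Lemma 2.1 (Hankel criterion; see [10, Ch. 2]).** *Suppose that $f$ is smooth and that $H_1[f],\dots,H_n[f]$ have no zeros on an interval $I$. If $x_1<\dots<x_n$, $t_1<\dots<t_n$ and all $x_i+t_j\in I$, then $\det[f(x_i+t_j)]$ is non-zero and has the sign of $H_n[f]$.*

This follows from Pólya's theorem that, if the initial Wronskians of $f_1,\dots,f_m$ have no zeros on an interval, then $\det[f_i(t_j)]$ has the sign of the last Wronskian at increasing nodes. Apply it first to $f,Df,\dots,D^{m-1}f$ for $m\le n$, and then to the translates $f(x_i+\cdot)$.

**Lemma 2.2 (Laguerre's rule [14, Part V]).** *Let $g\not\equiv0$ be continuous on $(0,\infty)$, and suppose that $\int_0^\infty g(\xi)e^{-v\xi}d\xi$ converges absolutely for $v>0$. Then its number of zeros in $v>0$, counted with multiplicity, is at most the number of sign changes of $g$.*

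## 3. Background: teamwork games

Fix a turn length $\Delta>0$, a leisure weight $\alpha>0$ and a task parameter $\rho\ne0$. A *team* $\mathbf p$ is a non-empty finite multiset of expertise levels $p_i\in(0,1]$.

**Definition 3.1 (Evaluation function).** An evaluation function is a continuous map $\sigma:[0,\infty)\to[0,\infty)$ that is positive, differentiable and log-concave on $(0,\infty)$, with $\sigma'>0$ there.

This slightly relaxes the definition in [1]. It includes the *logistic evaluations* $\sigma(G)\propto1/(1+e^{-\gamma(G-b)})$ used there, with steepness $\gamma$ and passing threshold $b$. It also includes the *power evaluations* $\sigma(G)=G^{\alpha\eta}$ with $\eta>0$.

**Definition 3.2 (Teamwork game).** Each player $i$ chooses the fraction $a_i\in[0,1]$ of the turn to spend on the task. The outcome and the utilities are
$$G=\Big(\sum_i(\Delta p_ia_i)^\rho\Big)^{1/\rho},\qquad u_i=\big(\Delta(1-a_i)\big)^\alpha\,\sigma(G),$$
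where $G=0$ if $\rho<0$ and some $a_i=0$. The task is *additive* if $\rho=1$, *conjunctive* if $\rho<1$ and *disjunctive* if $\rho>1$.

A pure Nash equilibrium is *productive* if $G>0$. We then say that the team *yields* $G$ under $\sigma$.

## 4. The evaluator's problem

The evaluator knows $\Delta$, $\alpha$, $\rho$ and an upper bound $n$ on the team size. For each evaluation function in a list, she observes the outcome of a productive equilibrium, or $0$ if there is none. Each game is played as a separate one-shot game.

For a conjunctive task, $z\mapsto z^{1-\rho}(1+z)^\rho$ is an increasing bijection of $[0,\infty)$. Let $\phi$ be its inverse, and put
$$w_i=(\Delta p_i)^\rho,\qquad F_{\mathbf p}(\lambda)=\sum_i\phi(\lambda w_i).$$

**Lemma 4.1.** *In a conjunctive task there is at most one productive equilibrium. The team $\mathbf p$ yields $G>0$ under $\sigma$ if and only if*
$$F_{\mathbf p}(\lambda)=\eta,\qquad\text{where}\quad \eta=\frac{G\sigma'(G)}{\alpha\,\sigma(G)},\quad\lambda=\eta\,G^{-\rho}.\tag{1}$$
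*In that case $a_i/(1-a_i)=\phi(\lambda w_i)$. For a fixed team, $G$ is a strictly increasing function of $\lambda$ that does not depend on $\sigma$.*

The proof is in Appendix A. The evaluator can compute $\eta$ and $\lambda$ from what she sees. Each positive outcome thus gives her one value of $F_{\mathbf p}$, which is the sum of the members' work-to-leisure ratios.

Under a power evaluation $\eta$ is constant, so (1) is solvable for every team. Two logistic evaluations with equal steepness and different thresholds never give a team the same positive outcome, because $\sigma'/\sigma$ increases strictly with $b$.

**Definition 4.1 (Tie).** Two teams *tie at* $G>0$ if both yield $G$ under one and the same evaluation function.

By Lemma 4.1, the ties of $\mathbf p$ and $\mathbf p'$ correspond one-to-one to the positive zeros of $F_{\mathbf p}-F_{\mathbf p'}$.

**Definition 4.2 (Revealing task).** A conjunctive task is *$n$-revealing* if no two different teams with at most $n$ members tie at $n$ different outcomes.

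In such a task, any $n$ evaluations with distinct positive outcomes determine the team, including its size.

## 5. Identification in teamwork games

### 5.1. Additive and disjunctive tasks

**Proposition 5.1.** *Let $\rho\ge1$, and suppose that a team yields $G_1,\dots,G_m$ under $\sigma_1,\dots,\sigma_m$. It still does so after adding any member whose expertise $p$ satisfies $\Delta p\le\min_j\alpha\sigma_j(G_j)/\sigma_j'(G_j)$.*

*Proof.* If the newcomer works a fraction $a$, the outcome is at most $G_j+\Delta pa$. By log-concavity, $\log\sigma_j$ rises by at most $\alpha a$. Her leisure term $\alpha\log(1-a)$ falls by at least $\alpha a$. Staying idle is therefore optimal, and it leaves the others' incentives unchanged. ∎

### 5.2. Conjunctive tasks

In a conjunctive task every member works in a productive equilibrium, and so every member affects the data.

**Theorem 5.1.** *Consider a conjunctive task and $n\ge1$.*

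1. *There is $\eta_0=\eta_0(\rho,n)>0$ such that any $n$ power evaluations with distinct parameters $\eta_j\in(0,\eta_0)$ distinguish all teams with at most $n$ members.*
2. *No list of $n-1$ evaluation functions distinguishes all teams with $n$ members.*

These evaluations give weak incentives. An evaluator may prefer to use whichever assessments she would have set anyway. Our main result says when she can.

**Theorem 5.2.** *Every conjunctive task is $1$-revealing and $2$-revealing. For $n\ge3$, a conjunctive task is $n$-revealing if and only if one of the following holds:*

- *(i) $|\rho|\le1/(n-1)$;*
- *(ii) $1/|\rho|\in\{2,3,4,\dots\}$;*
- *(iii) $\rho=-1$ and $n$ is even.*

*If none holds, there are two different teams of exactly $n$ members that, for every sufficiently large steepness, tie under logistic evaluations with $n$ different passing thresholds.*

| $n$ | Conjunctive tasks that are $n$-revealing |
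|---|---|
| 2 | all |
| 3 | $0<\lvert\rho\rvert\le1/2$ |
| 4 | $0<\lvert\rho\rvert\le1/3$, and $\rho=\pm1/2,\ -1$ |
| 5 | $0<\lvert\rho\rvert\le1/4$, and $\rho=\pm1/3,\ \pm1/2$ |
| 6 | $0<\lvert\rho\rvert\le1/5$, and $\rho=\pm1/4,\ \pm1/3,\ \pm1/2,\ -1$ |

The classification also controls ties between teams of arbitrary size.

**Theorem 5.3 (Rule of signs).** *Let $p_1\le\dots\le p_m$ and $p'_1\le\dots\le p'_m$ be different teams. Let $S$ be the number of sign changes in $p_1-p'_1,\dots,p_m-p'_m$, ignoring zeros. If the conjunctive task is $(S+1)$-revealing, the teams tie at no more than $S$ outcomes.*

In particular, in every conjunctive task, a homogeneous team ties at most once with any other team of the same size.

### 5.3. An example

Take $\rho=1/2$, $\Delta=10$ and $\sigma(G)=G^{3\alpha}$. Each of the following teams satisfies (1) with $\lambda=1$ and $\eta=3$, and so yields $G=9$.

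| Team | Equilibrium efforts |
|---|---|
| $(0.2,\ 0.6)$ | $(1/2,\ 2/3)$ |
| $(0.375,\ 0.375)$ | $(3/5,\ 3/5)$ |
| $(0.2,\ 0.2,\ 0.2)$ | $(1/2,\ 1/2,\ 1/2)$ |

By Theorem 5.2, any evaluation with a different positive outcome separates the two pairs. Two further distinct positive outcomes single out each team among all teams of at most three members.

The experiments in [1] use pairs, with conjunctive parameters $\rho\in\{-100,-10,-3,0.5\}$. All four tasks are $2$-revealing. For every $n\ge3$, only $\rho=0.5$ is $n$-revealing.

### 5.4. The kernel behind the classification

The Jacobian of the evaluator's equations is $[\lambda_j\phi'(\lambda_jw_i)]$. We now write it as a translation kernel. Put
$$\nu=\begin{cases}\rho,&0<\rho<1,\\ |\rho|/(1+|\rho|),&\rho<0.\end{cases}$$
Let $B(t)>1$ be the unique solution of $B=1+e^tB^\nu$, and define
$$Y=(1-\nu)B+\nu,\qquad K_\delta=\frac{B^{1-\delta}}{Y},\qquad k=\begin{cases}K_\nu,&\rho>0,\\K_{-\nu},&\rho<0.\end{cases}$$
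These functions are positive and real analytic, and $DB=B(B-1)/Y$.

Substitution shows that $\phi(e^{-t})=1/(B-1)$ if $\rho>0$, and that $\phi(e^{(1-\rho)t})=B-1$ if $\rho<0$. Differentiating, with $\chi=1/(1-\rho)$, gives
$$\phi'(y)=\begin{cases}k(-\log y),&\rho>0,\\ \chi\,y^{\chi-1}k(\chi\log y),&\rho<0.\end{cases}\tag{2}$$
Up to positive factors and the ordering of rows and columns, the Jacobian is therefore $[k(x_i+t_j)]$.

**Proposition 5.2.** *If $n\le2$ or one of (i)–(iii) holds, then $\det[k(x_i+t_j)]\neq0$ for all $x_1<\dots<x_n$ and $t_1<\dots<t_n$. Otherwise, for some $x_1<\dots<x_n$, the determinant takes both signs as $t_1<\dots<t_n$ varies.*

Appendices B–D prove this proposition, and Appendix E deduces the three theorems.

## 6. Conclusions, limitations, and future work

In a conjunctive task, varying the evaluation can take the place of reshuffling the team. One evaluation per member is necessary and sufficient. Whether arbitrary evaluations will do depends on the size and the integrality of $1/|\rho|$, with a parity exception at $\rho=-1$.

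The evaluator learns which expertise levels are present, but by symmetry she cannot learn who holds which. We assumed that $\rho$ and $\alpha$ are known and that outcomes are exact. Bandits such as those of [1] only approximate equilibria, and we give no error bounds for inference from their play. We have also not determined the largest possible number of ties in tasks that are not $n$-revealing.

## Appendix A. Proof of Lemma 4.1

In a productive equilibrium $a_i<1$, because $a_i=1$ gives zero utility and a slightly smaller action does not. Also $a_i>0$. For $\rho<0$ this follows from $G>0$, and for $0<\rho<1$ it follows because the marginal product at $a_i=0$ is infinite.

On the open cube $G$ is concave, so
$$V(\mathbf a)=\log\sigma(G(\mathbf a))+\alpha\sum_i\log(1-a_i)$$
is strictly concave. The difference $\log u_i-V$ does not depend on $a_i$, and $u_i$ is continuous on the closed cube. Hence the productive equilibria are exactly the critical points of $V$, and there is at most one.

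With $z_i=a_i/(1-a_i)$, the critical point equations are
$$z_i=\eta\,(\Delta p_ia_i/G)^\rho=\lambda w_ia_i^\rho.$$
These are equivalent to $z_i=\phi(\lambda w_i)$, and summing them gives (1).

Conversely, suppose that $G$ satisfies (1), and define $\mathbf a$ by $z_i=\phi(\lambda w_i)$. Then $\sum_iw_ia_i^\rho=\eta/\lambda=G^\rho$. So $\mathbf a$ has outcome $G$ and is a critical point. Finally, every $a_i$ increases strictly with $\lambda$, and hence so does $G$. ∎

## Appendix B. Expansions of the kernel

Write
$$r=1/|\rho|,\qquad N=\lfloor r\rfloor,\qquad\theta=\frac1{1-\nu},\qquad\omega=\frac{\nu}{1-\nu}.$$
For $\rho<0$ we have $\nu=1/(r+1)$ and $\omega=|\rho|$.

The solution of $C=1+\xi C^\tau$ with $C(0)=1$ satisfies
$$\frac{C^s}{1-\tau+\tau/C}=\sum_{j\ge0}\binom{\tau j+s}{j}\xi^j$$
for small $|\xi|$ [15, Eq. (5.61)]. Apply this to $B$, and then to $C=1-1/B$, which solves $C=1-e^{-\theta t}C^\theta$. We obtain the convergent expansions
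$$K_\delta(t)=\sum_{j\ge0}\binom{\nu j-\delta}{j}e^{jt}\quad\text{near }-\infty,\tag{3}$$
$$K_\delta(t)=\theta\sum_{j\ge0}(-1)^j\binom{\theta(j+\delta)-1}{j}e^{-\theta(j+\delta)t}\quad\text{near }+\infty.\tag{4}$$

At either end, list the non-zero terms of such an expansion as $c_1e^{e_1t},c_2e^{e_2t},\dots$, starting with the dominant one. We call $e_1$ the *leading exponent*. The Cauchy–Binet formula gives, at that end,
$$H_m\sim c_1\cdots c_m\prod_{i<j\le m}(e_i-e_j)^2\;e^{(e_1+\dots+e_m)t}.\tag{5}$$

The signs of the binomial coefficients give four facts.

- **(F1)** For $\delta>0$, the leading exponent of $K_\delta$ at $+\infty$ is $-\theta\delta$. The signs there are $+,-,+,-,\dots$.
- **(F2)** For $\delta=-\nu$, the upper argument in (4) is $\theta(j-1)$, so the term $j=1$ vanishes. The exponents at $+\infty$ are $\omega,-2-\omega,\dots$, and the signs are $+,+,-,+,-,\dots$.
- **(F3)** Let $0<\rho<1$ and $r\notin\mathbb Z$. The first $N+2$ exponents of $k$ at $-\infty$ are $0,2,3,\dots,N+2$. The coefficients $c_1,\dots,c_{N+1}$ alternate, starting with $+$, and $c_{N+2}$ has sign $(-1)^N$.
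- **(F4)** Let $-1<\rho<0$ and $r\notin\mathbb Z$. The first $N+2$ exponents of $k$ at $-\infty$ are $0,1,\dots,N+1$. Here $c_1>0$, the coefficients $c_2,\dots,c_{N+1}$ alternate, starting with $+$, and $c_{N+2}$ has sign $(-1)^{N-1}$.

In (F3) and (F4), the upper argument in (3) lies in $(0,1)$ for $c_2,\dots,c_{N+1}$ and in $(1,2)$ for $c_{N+2}$.

For every $\rho<0$, direct differentiation gives
$$Dk/k=\omega\,(1-Y^{-2}).\tag{6}$$
Since $DY>0$, it follows that $H_2[k]=k^2D(Dk/k)>0$.

For $\rho=-1$ we have $\nu=1/2$ and $K_{-1/2}-K_{3/2}=2(B-1)/B^{1/2}=2e^t$. In this case we put
$$E=k-e^t=K_{3/2}+e^t>0.\tag{7}$$
The expansion of $E$ at $-\infty$ has no $e^t$ term. At $+\infty$ it has the exponents and signs in (F2).

## Appendix C. A zero-counting lemma

**Lemma C.1.** *Let $0<\nu<1$, $\kappa\ge0$ and $\kappa'>0$. Let $\Phi$ be real analytic on $\mathbb R$, with the convergent expansion*
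$$\Phi(t)=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\frac{\Gamma(\kappa'+(1-\nu)j)}{\Gamma(\kappa-\nu j)}\,e^{jt}$$
*near $-\infty$. Put $\zeta_l=(\kappa+l)/\nu$ for $l\ge0$. Let $Q\ne0$ be a real polynomial of degree $d$ such that $Q(\lfloor\zeta_l\rfloor)\,Q(\lceil\zeta_l\rceil)>0$ whenever $\zeta_l\notin\mathbb Z$. Then $Q(D)\Phi$ has at most $d$ real zeros, counted with multiplicity.*

*Proof.* **Step 1: polynomials.** Fix $L\ge1$ and let $\Pi(s)=Q(s)\prod_{l=0}^L(\zeta_l-s)$. For large $M$, consider
$$J_M(y)=\sum_{j=0}^M\binom Mj(-y)^j\,\Pi(j)=\Pi\Big(y\frac{d}{dy}\Big)(1-y)^M.$$
Each integer $\zeta_l$ with $l\le L$ makes one coefficient vanish. The $\zeta_l$ are more than $1$ apart. So for each non-integer $\zeta_l$ with $l\le L$, the coefficients with indices $\lfloor\zeta_l\rfloor$ and $\lceil\zeta_l\rceil$ are non-zero and have the same sign.

The coefficients therefore have at most $M-L-1$ sign changes. Since $J_M$ has a zero of order at least $M-L-1-d$ at $y=1$, Descartes' rule leaves at most $d$ zeros in $(0,1)$.

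**Step 2: two limits.** Pointwise limits do not increase the number of sign changes. Hence
$$\sum_j\frac{(-y)^j}{j!}\Pi(j)=\lim_{M\to\infty}J_M(y/M)$$
has at most $d$ sign changes on $(0,\infty)$. Replace $y$ by $yL^\nu$, multiply by $\nu^{L+1}/(L!\,L^\kappa)$ and let $L\to\infty$. By Gauss's product for $1/\Gamma$, the series converges termwise to
$$W(y)=\sum_j\frac{(-y)^j}{j!}\,\frac{Q(j)}{\Gamma(\kappa-\nu j)}.$$

This convergence is dominated. For $x=\nu j-\kappa>0$ and $m=\lceil x\rceil$, Gauss's approximant has modulus
$$xL^x\prod_{l=1}^L|1-x/l|\le x\,4^m(m+1)^x.$$
Indeed, the factors with $l\le m$ contribute at most $\binom{2m}m$, and the others, if any, at most $((m+1)/L)^x$. The bound is $e^{O(j)}j^{\nu j}$, which is summable against $|Q(j)|y^j/j!$. So $W$ has at most $d$ sign changes on $(0,\infty)$.

**Step 3: a Laplace integral.** Define the polynomial $R$ by $\sum_jQ(j)(-\xi)^j/j!=R(\xi)e^{-\xi}$. Hankel's formula for $1/\Gamma$ gives
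$$W(y)=\frac1{2\pi i}\int e^vv^{-\kappa}R(yv^\nu)e^{-yv^\nu}\,dv.$$
The contour consists of the rays $\arg v=\pm\vartheta$, $|v|\ge1$, joined by the unit arc through $1$, where $\pi/2<\vartheta<\min\{\pi,\pi/(2\nu)\}$. For $y$ in a thin sector around $(0,\infty)$, the argument of $yv^\nu$ stays in a closed subinterval of $(-\pi/2,\pi/2)$. Thus $W$ is bounded in that sector, and
$$I(y)=\int_0^\infty W(ys^{1-\nu})\,e^{-s}s^{\kappa'-1}\,ds$$
is analytic there.

For small $y$, termwise integration is justified by absolute convergence. It gives $I(e^t)=Q(D)\Phi(t)$ near $-\infty$, and hence for all $t$. With $v=e^{-t/(1-\nu)}$ and $s=v\xi$, we obtain
$$Q(D)\Phi(t)=v^{\kappa'}\int_0^\infty W(\xi^{1-\nu})\,\xi^{\kappa'-1}e^{-v\xi}\,d\xi.$$
Lemma 2.2 completes the proof. ∎

## Appendix D. Proof of Proposition 5.2

### D.1. Zeros of high order

**Lemma D.1.** *Let $f=k$ with $|\rho|<1$, or let $f\in\{E,K_{3/2}\}$ with $\rho=-1$. Let $Q\neq0$ be a real polynomial of degree $d$. If $r\notin\mathbb Z$, assume that $Q>0$ on $[e_{N+1},\infty)$, where the exponents are those of $k$ at $-\infty$. Then $Q(D)f$ has no real zero of order greater than $d$.*

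*Proof.* For $\delta>0$, expansion (3) is the series of Lemma C.1 with $\kappa=\kappa'=\delta$. For $K_{3/2}$ the points $\zeta_l=3+2l$ are integers. For $K_\nu$ we have $\zeta_l=1+lr$. If one of these is not an integer, then $r\notin\mathbb Z$ and $\lfloor\zeta_l\rfloor\ge N+1=e_{N+1}$. So Lemma C.1 applies in both cases.

Now let $f=K_{-\nu}$ with $\nu<1/2$, or $f=E$ with $\nu=1/2$. For $j\ge1$,
$$j(j-\omega)\binom{\nu(j+1)}{j}=\omega\theta\,\frac{(-1)^{j-1}}{(j-1)!}\,\frac{\Gamma(1+(1-\nu)(j+1))}{\Gamma(1-\nu(j+1))}.$$
Therefore $D(D-\omega)f=\omega\theta e^t\Phi$, with $\Phi$ as in Lemma C.1 for $\kappa=1-2\nu$ and $\kappa'=3-2\nu$.

Here $\zeta_l+1=(l+1)(r+1)-1$. These numbers are integers if $r$ is an integer, and otherwise their integer parts are at least $N=e_{N+1}$. Put $g=Q(D)f$. Lemma C.1, applied to $Q(s+1)$, shows that $D(D-\omega)g$ has at most $d$ zeros.

Suppose that $g$ has a zero of order at least $d+1$ at $t_0$. Then $d\ge1$, because $f>0$. We find $d+1$ zeros of $D(D-\omega)g$.

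- It has a zero of order at least $d-1$ at $t_0$.
- The function $(D-\omega)g$ vanishes at $t_0$ and tends to $0$ at $+\infty$, by (F2). Rolle's theorem gives a zero in $(t_0,\infty)$.
- The function $e^{-\omega t}Dg$ vanishes at $t_0$ and tends to $0$ at $-\infty$. For $K_{-\nu}$ this holds because $\omega<1$, and for $E$ because there is no $e^t$ term. Its derivative is $e^{-\omega t}D(D-\omega)g$, so there is a zero in $(-\infty,t_0)$.

This is a contradiction. ∎

### D.2. The non-vanishing cases

For $\rho<0$ and $n\le2$, the claim follows from (6) and Lemma 2.1. For $0<\rho<1$, the case $n\le2$ is included in Cases 1 and 2.

**Case 1: $r\in\{2,3,\dots\}$.** If $H_m[k](t_0)=0$, there is a non-zero $Q$ of degree less than $m$ such that $Q(D)k$ has a zero of order at least $m$ at $t_0$. This contradicts Lemma D.1. So Lemma 2.1 applies for every $n$.

**Case 2: $r>1$, $r\notin\mathbb Z$ and $n\le N+1$.** By Lemma 2.1, it suffices to show that $H_1[k],\dots,H_{N+1}[k]$ have no zeros. Suppose otherwise. By (5), their product has a least zero $t_0$. Let $m$ be the least index with $H_m(t_0)=0$, so that $2\le m\le N+1$.

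For polynomials $P$ and $P'$, put $\langle P,P'\rangle_t=(PP')(D)k(t)$. For $j\le m-1$ and $t\le t_0$ we have $H_j(t)\ne0$. So there is a unique monic polynomial $Q_j(s;t)$ of degree $j$ orthogonal to all lower degrees. It depends smoothly on $t$, and the standard determinant formulas give
$$h_j:=\langle Q_j,Q_j\rangle_t=\frac{H_{j+1}}{H_j},\qquad Q_j(s;t)=\frac{H_j[(s-D)k]}{H_j[k]}.$$
Differentiating $\langle Q_j,s^i\rangle_t=0$ for $i<j$ gives $\langle\partial_tQ_j,s^i\rangle_t=-\langle Q_j,s^{i+1}\rangle_t$. Since $\partial_tQ_j$ has degree less than $j$, this is the Toda relation
$$\partial_tQ_j=-\frac{h_j}{h_{j-1}}\,Q_{j-1}.\tag{8}$$

Fix $s\ge e_{N+1}$. We claim that $Q_j(s;t)>0$ for all $j\le m-1$ and $t\le t_0$. By (5),
$$\lim_{t\to-\infty}Q_j(s;t)=\prod_{l\le j}(s-e_l)>0,$$
and $h_j$ has the sign of $c_{j+1}$ throughout $(-\infty,t_0)$.

If $\rho>0$, (F3) gives $-h_j/h_{j-1}>0$ there. Starting from $Q_0=1$, induction with (8) shows that each $Q_j(s;t)$ increases in $t$, and so stays positive.

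If $\rho<0$, (6) gives $Q_1(s;t)=s-Dk/k>s-\omega>0$. By (F4), the same induction works for $j\ge2$. This proves the claim.

Hence $Q=Q_{m-1}(\cdot\,;t_0)$ satisfies the hypothesis of Lemma D.1. However, $D^iQ(D)k(t_0)=\langle Q,s^i\rangle_{t_0}$ vanishes for $i<m-1$ by orthogonality. For $i=m-1$ it equals $h_{m-1}(t_0)=0$. So $Q(D)k$ has a zero of order at least $m>\deg Q$, a contradiction.

**Case 3: $\rho=-1$ and $n$ is even.** The argument of Case 1 shows that no $H_m[E]$ or $H_m[K_{3/2}]$ vanishes anywhere. By (5), (F1) and (F2),
$$\operatorname{sign}H_n[E]=(-1)^{n-1}\operatorname{sign}H_n[K_{3/2}].$$
The matrix $[e^{x_i+t_j}]$ has rank one, so a determinant changes affinely when multiples of it are added. By (7),
$$\det[k(x_i+t_j)]=2\det[E(x_i+t_j)]-\det[K_{3/2}(x_i+t_j)].$$
For even $n$, Lemma 2.1 shows that the two determinants on the right are non-zero and have opposite signs. The left side is therefore non-zero.

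### D.3. The remaining cases

Say that $f$ has property $(\mathrm C_m)$ if $\det[D^{i-1}f(t_j)]_{i,j\le m}$ does not take both signs on $t_1<\dots<t_m$. In particular, $(\mathrm C_1)$ says that $f$ does not change sign. For $x_i=i\varepsilon$, taking finite differences of rows gives
$$\det[k(x_i+t_j)]=\varepsilon^{n(n-1)/2}\big(\det[D^{i-1}k(t_j)]+o(1)\big)\qquad(\varepsilon\downarrow0).$$
It therefore suffices to show that $k$ fails $(\mathrm C_n)$.

To *strip* $f$ is to replace it by $(D-e)f$, where $e$ is its leading exponent at one end. We use two observations.

First, stripping turns $(\mathrm C_m)$ into $(\mathrm C_{m-1})$. To see this, divide the corresponding extreme column by its first entry and send its node to that end. The column tends to $(1,e,\dots,e^{m-1})$. Subtracting $e$ times each row from the next leaves, up to a fixed sign, the determinant for $(D-e)f$.

Second, suppose that $f$ changes sign and that its leading exponent $e$ at $-\infty$ exceeds its leading exponent at $+\infty$. Then $\exp(-et)f$ takes both signs and tends to $0$ at $+\infty$, so it is not monotone. Hence $(D-e)f$ changes sign too, and its leading exponents satisfy the same inequality.

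Consequently, if $s$ strippings of $k$ produce such an $f$, then $k$ fails $(\mathrm C_n)$ for every $n\ge s+1$. This settles three of the four remaining cases.

- **$0<\rho<1$, $r\notin\mathbb Z$, $n\ge N+2$.** Strip $0,2,\dots,N+1$ at $-\infty$. By (F3), the result has exponent $N+2$ and sign $(-1)^N$ at $-\infty$. By (F1), it has exponent $-\omega$ and sign $(-1)^{N+1}$ at $+\infty$.
- **$-1<\rho<0$, $r\notin\mathbb Z$, $n\ge N+2$.** Strip $0,1,\dots,N$ at $-\infty$. By (F4), the result has exponent $N+1$ and sign $(-1)^{N-1}$ at $-\infty$. By (F2), it has exponent $\omega\in(0,1)$ and sign $(-1)^N$ at $+\infty$.
- **$\rho<-1$, $n\ge3$.** Strip $0$ at $-\infty$ and $\omega>1$ at $+\infty$. At $-\infty$ the result is asymptotic to $2\nu(1-\omega)e^t<0$. By (F2), it is positive near $+\infty$, with exponent $-2-\omega$.

Finally, let **$\rho=-1$ and let $n\ge3$ be odd**. At $-\infty$, the expansions of $k$ and $K_{3/2}$ differ only in the second coefficient, which is $+1$ for $k$ and $-1$ for $K_{3/2}$. By (5), $H_n[k]$ and $H_n[K_{3/2}]$ have opposite signs there. At $+\infty$, their signs differ by the factor $(-1)^{n-1}=1$.

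Since $H_n[K_{3/2}]$ never vanishes, $H_n[k]$ takes both signs. Clustering all the nodes $t_j$ near a point of either sign shows that $(\mathrm C_n)$ fails. ∎

## Appendix E. Proofs of Theorems 5.1–5.3

Given two different teams, pad their lists $(w_i)$ and $(w'_i)$ with zeros to a common length, and sort both increasingly. Padding does not change $F$, because $\phi(0)=0$. Let $S$ be the number of sign changes of $w_i-w'_i$. For teams of equal size, this agrees with the $S$ of Theorem 5.3. For teams with at most $n$ members, $S\le n-1$.

**Lemma E.1.** *Let $\bar v\le\infty$ exceed every $w_i$ and $w'_i$. Suppose that $S\le n-1$ and that $\det[\phi'(\lambda_jv_i)]_{i,j\le n}\neq0$ for all $0<v_1<\dots<v_n<\bar v$. Then $F_{\mathbf p}-F_{\mathbf p'}$ does not vanish at all of $\lambda_1,\dots,\lambda_n$.*

*Proof.* We have
$$F_{\mathbf p}(\lambda)-F_{\mathbf p'}(\lambda)=\lambda\sum_i\int_{w'_i}^{w_i}\phi'(\lambda v)\,dv.$$
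Split the indices with $w_i\ne w'_i$ into $S+1$ maximal runs of constant sign. Let $\mu_l$ be the sum of the Lebesgue measures on the intervals of the $l$-th run.

If $i<j$, $w_i>w'_i$ and $w_j<w'_j$, then $(w'_i,w_i)$ lies to the left of $(w_j,w'_j)$, because $w_i\le w_j$. The same holds with the teams exchanged. So the measures $\mu_l$ are ordered from left to right. Complete them to $n$ measures by adding point masses further to the right, below $\bar v$. Then
$$\det\Big[\int\phi'(\lambda_jv)\,d\mu_l(v)\Big]=\int\det[\phi'(\lambda_jv_l)]\,d\mu_1(v_1)\cdots d\mu_n(v_n)\neq0,$$
since the integrand has one strict sign, by connectedness. The rows are thus linearly independent, and a signed sum of the first $S+1$ rows cannot vanish. ∎

**Proof of Theorem 5.1.** For part 1, use (2) and (5) to choose $y_0>0$ such that $H_1[k],\dots,H_n[k]$ have no zeros on the half-line corresponding to $y<y_0$. Put $\eta_0=\phi(y_0)$.

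Suppose that two different teams with at most $n$ members have the same $n$ outcomes. By (1), $F_{\mathbf p}(\lambda_j)=F_{\mathbf p'}(\lambda_j)=\eta_j$ at $n$ distinct points $\lambda_j$. Since $\eta_j<\phi(y_0)$, every $w_i$ and $w'_i$ is smaller than $\bar v=y_0/\max_j\lambda_j$. Lemma 2.1 now supplies the hypothesis of Lemma E.1, a contradiction.

For part 2, recall that a productive equilibrium is an interior maximiser of a strictly concave function that depends continuously on $\mathbf p$. For each evaluation, it therefore exists on an open set of teams and varies continuously there. Shrinking successively, choose a ball in $\{0<p_1<\dots<p_n<1\}$ that, for each of the $n-1$ evaluations, is contained in this set or disjoint from it. On that ball the observations form a continuous map into $\mathbb R^{n-1}$. By invariance of domain, this map is not injective. ∎

**Proof of Theorems 5.2 and 5.3.** Suppose that $n\le2$ or that one of (i)–(iii) holds. Proposition 5.2, equation (2) and Lemma E.1 with $\bar v=\infty$ show that two different teams with $S\le n-1$ have at most $n-1$ ties. In particular, the task is $n$-revealing.

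Otherwise, Proposition 5.2 and (2) provide distinct $\lambda_1,\dots,\lambda_n$ for which the Jacobian determinant of
$$(w_1,\dots,w_n)\longmapsto\Big(\sum_i\phi(\lambda_jw_i)\Big)_{j\le n}$$
takes both signs on $\{0<w_1<\dots<w_n\}$. A continuous injection of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ preserves orientation everywhere or reverses it everywhere. So this map is not injective.

Multiplying all the $w_i$ by a constant and dividing all the $\lambda_j$ by it preserves the values of the map. We can therefore arrange that all expertise levels lie in $(0,1]$. This gives two different teams of $n$ members that tie at $n$ distinct outcomes $G_j$, with values $\eta_j$ in (1).

For any $\gamma>\max_j\alpha\eta_j/G_j$, put
$$b_j=G_j-\frac1\gamma\log\Big(\frac{\gamma G_j}{\alpha\eta_j}-1\Big).$$
The logistic evaluation with steepness $\gamma$ and threshold $b_j$ satisfies $\sigma'(G_j)/\sigma(G_j)=\alpha\eta_j/G_j$, so both teams yield $G_j$ under it. The $b_j$ are distinct because productive equilibria are unique. This proves Theorem 5.2.

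Theorem 5.3 follows from this classification and the first paragraph of the proof, with $n=S+1$. ∎

## References

[1] A. López de Aberasturi Gómez, C. Sierra, J. Sabater-Mir, Grounded predictions of teamwork as a one-shot game: A multiagent multi-armed bandits approach, arXiv:2409.17214 (2024).

[2] I. D. Steiner, *Group Process and Productivity*, Academic Press, 1972.

[3] R. Cornes, R. Hartley, Weak links, good shots and other public good games: Building on BBV, *Journal of Public Economics* 91 (2007).

[4] D. Monderer, L. S. Shapley, Potential games, *Games and Economic Behavior* 14 (1996).

[5] M. Ahmadpoor, B. F. Jones, Decoding team and individual impact in science and invention, *Proceedings of the National Academy of Sciences* 116 (2019).

[6] S. Bonhomme, Teams: Heterogeneity, sorting, and complementarity, arXiv:2102.01802 (2021).

[7] B. Weidmann, D. J. Deming, Team players: How social skills improve team performance, *Econometrica* 89 (2021).

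[8] P. Tisnikar, M. Swieczkowska, B. Ma, G. Canal, M. Leonetti, Partner capability estimation for task-agnostic adaptation in ad-hoc teamwork, arXiv:2607.27177 (2026).

[9] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *Journal of Nonlinear Science* 12 (2002).

[10] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[11] A. Khare, Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel, arXiv:2008.05121 (2020).

[12] T. Simon, Total positivity in stable semigroups, *Constructive Approximation* 44 (2016); arXiv:1412.0132.

[13] M. E. H. Ismail, *Classical and Quantum Orthogonal Polynomials in One Variable*, Cambridge University Press, 2005.

[14] G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[15] R. L. Graham, D. E. Knuth, O. Patashnik, *Concrete Mathematics*, 2nd ed., Addison-Wesley, 1994.
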